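# Lower Bounds for the Tuning of a Quadratically Constrained Kalman Filter

Claude

*Autonomous unpublished manuscript*

**The quadratically constrained Kalman filter of de Ruiter adds $\delta\mathbf I$ to its singular covariance, and the best choice of $\delta$ was left open. This paper answers the question asymptotically for a constant unit vector in $\mathbb R^n$, measured directly in Gaussian noise whose variance along the vector is $\kappa>2$ times its variance across it. Averaging $N$ measurements gives mean square error $O(1/N)$. In contrast, the best constant $\delta$ is $(\Gamma+o(1))/\log N$, where $\Gamma$ is an explicit function of $\kappa$, and it gives mean square error $((n-1)\Gamma+o(1))/\log N$. If $\delta$ is smaller by any fixed factor, the error stays bounded away from zero while the reported covariance vanishes. For $\kappa\ge11$, the best deterministic nonincreasing schedule for $\delta$ gives error $N^{-\eta+o(1)}$, with an explicit $\eta<1$ that tends to zero as $\kappa$ grows. A second, planar example, with bounded noise and a poor initial estimate, defeats every adaptive rule for $\delta$.**

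## I. Introduction

Directions and attitude quaternions have unit length, and several Kalman filters enforce such constraints at each correction step [1–4]. The filter in Section IV.B of de Ruiter [1] solves a quadratically constrained least squares problem and propagates the first-order covariance of its solution. This covariance is singular, so $\delta\mathbf I$ is added before it is inverted at the next step. Reference [1] asks which $\delta>0$ gives the smallest posterior covariance, and argues that the propagated covariance is correct for every $\delta$. That argument treats one correction step to first order, and does not address the effect of many steps.

It has long been known that extended Kalman filters can converge to false solutions [5]. Escape from a false minimum under small noise is also well studied. The governing quantity is the quasipotential of Freidlin and Wentzell [6], which has been applied to stochastic approximation in [7] and to constant-step stochastic gradient descent in [8]. For simulated annealing on a finite set, Hajek [9] found the critical logarithmic cooling rate, and Catoni [10] and Trouvé [11] found the optimal convergence exponent. Reference [12] separates constant from decreasing step sizes in high dimension. These results do not cover the filter in [1]. Its update is implicit and its gain is a random matrix generated by its own trajectory. Moreover, its response to a measurement is far from linear when $\delta$ is very small. No lower bound over the tunings of this filter appears to be available.

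This paper obtains such bounds and shows when they are attained. The key observation is that the propagated covariance approaches $\delta$ times the tangent projector, whatever the noise level. The filter then behaves as an annealing process at temperature $\delta$. A large $\delta$ leaves an error floor, while a small $\delta$ freezes the estimate at a false solution. The form of the resulting rates is the one familiar from [9–11], and the proofs use exponential drift arguments in the manner of [13]. The new contributions are the reduction of the filter to this form, its control for arbitrarily small $\delta$, and the exact constants.

Section II defines the filter and two tuning problems. Section III treats constant values of $\delta$ and nonincreasing schedules. Section IV gives a sun heading example on which adaptive tuning also fails, and Section V concludes. The proofs are collected in Appendix A.

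## II. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $t_+=\max\{t,0\}$. Inequalities between symmetric matrices are in the positive semi-definite sense.

A constant unit vector $\mathbf x\in\mathbb R^n$, $n\ge2$, is measured through $\mathbf y_k=\mathbf H_k\mathbf x+\mathbf v_k$, with noise covariance $\mathbf R$. Since the state is constant, the filter consists of correction steps alone.

**Algorithm 1** ([1], Section IV.B)

Fix a unit vector $\hat{\mathbf x}_0$ and a matrix $\mathbf P_0>\mathbf 0$. For $k\ge1$:

1. Choose $\delta_k>0$ and set $\mathbf M_k=(\mathbf P_{k-1}+\delta_k\mathbf I)^{-1}$.

2. Let $\hat{\mathbf x}_k$ minimize, over unit vectors $\mathbf z$,
$$\tfrac12(\mathbf z-\hat{\mathbf x}_{k-1})^T\mathbf M_k(\mathbf z-\hat{\mathbf x}_{k-1})+\tfrac12(\mathbf y_k-\mathbf H_k\mathbf z)^T\mathbf R^{-1}(\mathbf y_k-\mathbf H_k\mathbf z).\tag{1}$$

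3. Let the columns of $\mathbf U_k$ be an orthonormal basis of $\hat{\mathbf x}_k^\perp$. With $\mathbf W_k=\mathbf H_k^T\mathbf R^{-1}\mathbf H_k$ and $\mathbf G_k=\mathbf U_k^T(\mathbf M_k+\mathbf W_k)\mathbf U_k$, set
$$\mathbf P_k=\mathbf B_k(\mathbf M_k\mathbf P_{k-1}\mathbf M_k+\mathbf W_k)\mathbf B_k,\qquad \mathbf B_k=\mathbf U_k\mathbf G_k^{-1}\mathbf U_k^T.\tag{2}$$

This $\mathbf B_k$ equals the matrix in Eq. (80) of [1]. Indeed, both send $\mathbf f$ to the unique $\mathbf u\perp\hat{\mathbf x}_k$ for which $(\mathbf M_k+\mathbf W_k)\mathbf u-\mathbf f$ is parallel to $\hat{\mathbf x}_k$. The minimization in (1) is taken to be exact and global, with ties broken by any measurable rule.

Except in Section IV, the noises are independent, zero-mean and Gaussian, and
$$\mathbf H_k=\mathbf I,\qquad \mathbf W=\mathbf R^{-1}=\operatorname{diag}\{a,\ldots,a,b\},\qquad \mathbf x=[0\ \cdots\ 0\ 1]^T,\qquad \kappa=a/b>2.\tag{3}$$
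The filter is given the correct $\mathbf R$. The initial estimate is arbitrary, and may equal $\mathbf x$.

As will be seen, $\mathbf P_N$ need not describe the actual error. Performance is therefore measured by
$$J_N=E\|\hat{\mathbf x}_N-\mathbf x\|^2 .$$
For comparison, projecting a vector onto the sphere at most doubles its distance from $\mathbf x$. Hence the normalized sample mean has mean square error at most $4\operatorname{trace}[\mathbf R]/N$.

**Problem 1**

Minimize $J_N$ over constant choices $\delta_k=\delta>0$.

**Problem 2**

Minimize $J_N$ over deterministic schedules $\delta_1\ge\cdots\ge\delta_N>0$.

In both problems, the choice may depend on $N$ and on the model.

## III. Main Results

In this section the $\delta_k$ are deterministic. The constant $C$ and the constants in $O(\cdot)$ depend only on $n,a,b$. Let $\mathcal F_k$ be the history through step $k$, and write
$$c_k=\mathbf x^T\hat{\mathbf x}_k,\qquad p_k=\|\mathbf P_k\|,\qquad h_k=p_{k-1}+\delta_k,\qquad \rho_k=1+\|\mathbf v_k\|,$$
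$$\boldsymbol\Pi_k=\mathbf I-\hat{\mathbf x}_k\hat{\mathbf x}_k^T,\qquad \boldsymbol\Delta_k=\hat{\mathbf x}_k-\hat{\mathbf x}_{k-1},\qquad \mathbf g_k=\boldsymbol\Pi_{k-1}\mathbf W(\mathbf y_k-\hat{\mathbf x}_{k-1}).$$

The drift and variance of $c_k$ are governed by
$$\mu(c)=b+(a-b)c,\qquad \nu(c)=b+(a-b)c^2.$$
On the sphere, the expected measurement cost is a function of $c=\mathbf x^T\mathbf z$ with derivative $-\mu(c)$. Since $\kappa>2$, $\mu$ changes sign at $-1/(\kappa-1)\in(-1,0)$. Thus $-\mathbf x$ is a false local minimizer.

The costs of leaving $\mathbf x$ and $-\mathbf x$ will be measured by
$$V_+(c)=\int_c^1\frac{\mu(t)_+}{\nu(t)}\,dt,\qquad V_-(c)=\int_{-1}^c\frac{(-\mu(t))_+}{\nu(t)}\,dt.$$
Both functions have Lipschitz derivatives. With $r=\sqrt{\kappa-1}$, an antiderivative of $\mu/\nu$ is $r^{-1}\arctan(rc)+\frac12\log(1+r^2c^2)$. The maxima of $V_-$ and $V_+$ are therefore $\Gamma_-=\Gamma$ and $\Gamma_+=\Gamma+\Lambda$, where
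$$\Gamma=\log r-\frac{2\arctan r-\pi/2}{r}>0,\qquad \Lambda=\frac{2\arctan r}{r}.\tag{4}$$
For $\sigma=\pm1$, define the cap $\mathcal A_\sigma(t)=\{\mathbf z:\|\mathbf z\|=1,\ V_\sigma(\mathbf x^T\mathbf z)\le t\}$. It shrinks to $\sigma\mathbf x$ as $t\to0$. For $t<\Gamma$, every point of $\mathcal A_-(t)$ has $c<0$.

### A. Covariance and Step Analysis

The first result places no restriction on the size of $\delta_k$.

**Proposition 1**

(a) For $k\ge1$, $p_k\le1/b$, and for every $d\ge\delta_k$,
$$(p_k-d)_+\le\frac{(p_{k-1}-d)_+}{1+bp_{k-1}}.\tag{5}$$
In particular, if $\delta_{i+1},\ldots,\delta_k\le d$, then $p_k\le d+1/(b(k-i))$.

(b) For $k\ge2$,
$$\|\boldsymbol\Delta_k\|\le C\min\{h_k\rho_k,(\delta_k\rho_k)^{1/3}\},\qquad \boldsymbol\Delta_k=F_k(\mathbf g_k)+O(h_k^2\rho_k^2),\tag{6}$$
where $F_k$ is an odd, monotone map of $\hat{\mathbf x}_{k-1}^\perp$ into itself, determined by $\mathcal F_{k-1}$. If also $p_{k-1}\le3\delta_k$, then
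$$\boldsymbol\Delta_k=(\mathbf P_{k-1}+\delta_k\mathbf I)\mathbf g_k+O(\delta_k^2\rho_k^2).\tag{7}$$

(c) For each $\bar\delta>0$ there is a $q>0$, depending only on $n,a,b,\mathbf P_0,\bar\delta$, such that $\Pr(\hat{\mathbf x}_k\in\mathcal A_-(\Gamma/4)\mid\mathcal F_{k-1})\ge q$ whenever $k=1$ or $\delta_k\ge\bar\delta$.

**Proof** Given in Appendix A 1.

A sequence of consecutive steps $k=i+1,i+2,\ldots$ is called a *run* with tolerance $\theta$ and levels $d_k$ if
$$(1-\theta)d_k\le\delta_k\le d_k\le\theta^2,\qquad 0\le 1/d_{k+1}-1/d_k\le\theta .$$
For a run, write $d=d_{i+1}$ and $K=\lceil d^{-5/4}\rceil$. Note that $Kd\to\infty$ as $\theta\to0$. Step $k$ is called *good* if
$$\|\mathbf P_{k-1}-d_k\boldsymbol\Pi_{k-1}\|\le\sqrt\theta\,d_k .$$
This event belongs to $\mathcal F_{k-1}$.

Propositions 2–6 concern a run with sufficiently small $\theta$. The threshold depends only on $n,a,b$ and the parameters $\varepsilon,\beta,t$ named in each statement.

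**Proposition 2**

Every step $k>i+K$ of the run satisfies $p_{k-1}\le2d_k$. Conditionally on $\mathcal F_i$, it is good with probability at least $1-e^{-K}$.

**Proof** Given in Appendix A 2.

By (7), a good step is approximately a gradient step with gain $2d_k$. This leads to a recursion for the error.

**Proposition 3**

For every step $k>i+K$ of the run,
$$\begin{aligned}J_k-J_{k-1}={}&-4d_kE[(1-c_{k-1}^2)\mu(c_{k-1})]+4(n-1)ad_k^2\\&+O\big(\sqrt\theta\,d_k(J_{k-1}+d_k)+d_ke^{-K}\big).\end{aligned}\tag{8}$$

**Proof** Given in Appendix A 3.

### B. Transitions Between the True and False Solutions

The next two results show that leaving $\sigma\mathbf x$ takes about $e^{\Gamma_\sigma/d}$ steps.

**Proposition 4**

Let $\varepsilon,t>0$. Let $l\ge i+K$ and $k\ge l+K$ belong to the run, with $d_l=d$. If $\mathcal G$ is the event that steps $l+1,\ldots,k$ are good, then
$$\Pr(\hat{\mathbf x}_k\notin\mathcal A_\sigma(t),\ \mathcal G\mid\mathcal F_l)\le\big(e^{V_\sigma(c_l)/d}+k-l\big)e^{-(\Gamma_\sigma-\varepsilon)/d}+e^{-(t-\varepsilon)/d}.\tag{9}$$

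**Proof** Given in Appendix A 4.

**Proposition 5**

Let $\varepsilon>0$, and let the run have constant level and at least $2K$ steps. Conditionally on $\mathcal F_i$, the estimate visits $\mathcal A_{-\sigma}(\varepsilon)$ at some time in $[i+K,i+2K]$ with probability at least $e^{-(\Gamma_\sigma+\varepsilon)/d}$.

**Proof** Given in Appendix A 5.

Together, these control the estimate after a long run.

**Proposition 6**

Let $0<\beta<\Gamma$ and $0<t\le\Lambda$.

(a) Suppose the level is constant for the first $L=\lceil e^{(\Gamma+\beta)/d}\rceil$ steps. Then every step $k\in[i+2L,i+4L]$ of the run satisfies $\Pr(\hat{\mathbf x}_k\notin\mathcal A_+(t))\le e^{-(t-2\beta)/d}$.

(b) Suppose the run has constant level and at least $e^{(\Gamma-\beta)/d}$ steps. Then its last estimate lies in $\mathcal A_-(\Gamma/4)$ with probability at least $e^{-(\Lambda+2\beta)/d}$.

**Proof** Given in Appendix A 6.

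A schedule may fall too abruptly for the covariance to follow it. To cover this case, define *phase $j$* to be the set of steps with $(j+1)^{-2}<\delta_k\le j^{-2}$. For a nonincreasing schedule, phase $j$ is a run with constant level $j^{-2}$ and tolerance $2/j$.

**Proposition 7**

Let $0<\beta<\Gamma$, and let $j_0$ be sufficiently large in terms of $n,a,b,\beta$. Suppose that $1\le i\le N$ and $j_0^{-2}\ge\delta_{i+1}\ge\cdots\ge\delta_N$. Suppose also that each phase $j$ contains at most $e^{(\Gamma-\beta)j^2}$ of the steps $i+1,\ldots,N$. Then
$$\Pr(c_N<0\mid\mathcal F_i)\ge1/2\quad\text{whenever }\hat{\mathbf x}_i\in\mathcal A_-(\Gamma/4).$$

**Proof** Given in Appendix A 7.

### C. Optimal Tuning

Problem 1 can now be solved asymptotically.

**Theorem 1**

Apply Algorithm 1 to the model (3) with a constant $\delta=\delta(N)$. Fix $n,a,b,\hat{\mathbf x}_0,\mathbf P_0$ and $0<\varepsilon<\Gamma$, and let $N\to\infty$.

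(i) There is a $q>0$ such that, for all large $N$ and all $\delta\le(\Gamma-\varepsilon)/\log N$,
$$J_N\ge q,\qquad\text{although}\qquad\operatorname{trace}[\mathbf P_N]\le(n-1)\Big(\delta+\frac1{bN}\Big)\ \text{ on every sample path.}$$

(ii) If $\delta\ge(\Gamma+\varepsilon)/\log N$ and $\delta\to0$, then $J_N=(1+o(1))(n-1)\delta$.

(iii) The optimal error is
$$\inf_{\delta>0}J_N=\frac{(n-1)\Gamma+o(1)}{\log N},\tag{10}$$
and every choice attaining (10) satisfies $\delta\log N\to\Gamma$.

**Proof** Given in Appendix A 8.

Thus, as the target mean square error $J$ tends to zero, the best constant tuning needs $\exp\{((n-1)\Gamma+o(1))/J\}$ measurements. The normalized sample mean needs only $O(1/J)$. Decreasing $\delta_k$ over time recovers a polynomial rate, but the exponent can be arbitrarily poor.

**Theorem 2**

Apply Algorithm 1 to the model (3), with $n,a,b,\hat{\mathbf x}_0,\mathbf P_0$ fixed, and let
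$$\eta=\frac\Lambda\Gamma=\frac{2\arctan r}{r\log r+\pi/2-2\arctan r},\qquad r=\sqrt{\kappa-1}.\tag{11}$$
The infimum $J_N^*$ in Problem 2 satisfies
$$N^{-\eta-o(1)}\le J_N^*\le N^{-\min\{1,\eta\}+o(1)}.$$
If $\kappa\ge11$, then $\eta<1$, and hence $J_N^*=N^{-\eta+o(1)}$.

**Proof** Given in Appendix A 9.

As $\kappa\to\infty$, $\eta\sim2\pi/(\sqrt\kappa\log\kappa)$. Table 1 lists some values. When the noise standard deviations differ by a factor of ten, even the rate $N^{-0.14}$ is out of reach for nonincreasing schedules.

**Table 1 Values of the Constants in (4) and (11)**

| $\kappa$ | 11 | 25 | 100 | $10^4$ |
| --- | --- | --- | --- | --- |
| $\Gamma$ | 0.848 | 1.351 | 2.160 | 4.590 |
| $\eta$ | 0.943 | 0.414 | 0.137 | 0.0068 |

Neither $\Gamma$ nor $\eta$ depends on the dimension or on the overall noise level. However, $q$ and the $o(1)$ terms do. With accurate sensors the false solution is rarely reached, and the asymptotic regime may require a very large $N$. The next section gives a finite-time bound that strengthens as the sensors improve.

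## IV. Aerospace Application

The numerical example in [1] selects $\delta_k$ from the measurement residual. Such rules are not covered by Theorems 1 and 2, but a second example excludes all of them.

Let $\mathbf x=[0\ 1]^T$ be a planar sun heading, read alternately by two linear sensors:
$$y_k=\mathbf H_k\mathbf x+v_k,\qquad \mathbf H_k=[\cos5^\circ\quad(-1)^k\sin5^\circ].\tag{12}$$
Any two consecutive noise-free readings determine $\mathbf x$. For independent zero-mean noise of variance $R$ and even $N$, unconstrained least squares has mean square error
$$\frac RN\Big(\frac1{\cos^25^\circ}+\frac1{\sin^25^\circ}\Big)<\frac{133R}N .$$

**Theorem 3**

Apply Algorithm 1 to (12), with $\mathbf P_0=p_0\mathbf I$ for any $p_0>0$ and with $\hat{\mathbf x}_0$ within $25^\circ$ of $-\mathbf x$. If $|v_k|\le1/4$ for all $k\le N$, then the heading error is at least $155^\circ$ at every step $k\le N$, for every choice of $\delta_1,\ldots,\delta_N>0$.

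**Proof** Given in Appendix A 10.

The statement is deterministic, so $\delta_k$ may depend on all of the data and even on $\mathbf x$. For Gaussian noise, the noise condition holds with probability at least $1-2Ne^{-1/(32R)}$. At the variance $R=10^{-4}$ used in [1], this exceeds $1-10^{-5}$ for all $N\le10^{130}$.

## V. Conclusions

For a constant unit vector in the anisotropic Gaussian model (3), the best constant regularization of the filter in [1] has been determined asymptotically. Its mean square error decays only as $1/\log N$. For $\kappa\ge11$, the exact exponent of the best deterministic nonincreasing schedule has also been found. A second example shows that adaptive regularization cannot guarantee recovery from a poor initial estimate.

On both examples, keeping the unconstrained estimate and normalizing only the output gives error $O(1/N)$. The best deterministic nonmonotone schedule, and the best tuning under process noise, have not been determined here.

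## APPENDIX A: MATHEMATICAL PROOFS

When a single step $k$ is considered, write $\mathbf z=\hat{\mathbf x}_{k-1}$, $\mathbf P=\mathbf P_{k-1}$, $p=p_{k-1}$, $\boldsymbol\Pi=\boldsymbol\Pi_{k-1}$ and $c=c_{k-1}$. The index $k$ is dropped from $\mathbf M,\mathbf G,\boldsymbol\Delta,\mathbf g,\delta,h,\rho$.

Decompose $\mathbf z=c\mathbf x+s\mathbf w$, where $s=\sqrt{1-c^2}$ and $\mathbf w\perp\mathbf x$ is a unit vector, arbitrary if $s=0$. Let $\mathbf e=s\mathbf x-c\mathbf w$. Given $\mathcal F_{k-1}$, the vector $\mathbf g$ is Gaussian with mean $\bar{\mathbf g}=\boldsymbol\Pi\mathbf W(\mathbf x-\mathbf z)$ and covariance $\boldsymbol\Pi\mathbf W\boldsymbol\Pi$. Direct calculation gives
$$\boldsymbol\Pi\mathbf x=s\mathbf e,\qquad\boldsymbol\Pi\mathbf w=-c\mathbf e,\qquad\bar{\mathbf g}=s\mu(c)\mathbf e,\qquad\mathbf e^T\mathbf W\mathbf e=\nu(c).\tag{A1}$$

### 1. Proof of Proposition 1

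(a) One has $\mathbf M\mathbf P\mathbf M=\mathbf M-\delta\mathbf M^2\le\mathbf M-(\delta/h^2)\mathbf I$. Thus (2) gives
$$\mathbf U_k^T\mathbf P_k\mathbf U_k\le\mathbf G^{-1}-(\delta/h^2)\mathbf G^{-2}.$$
Since $\mathbf G\ge(1/h+b)\mathbf I$, each eigenvalue of $\mathbf G^{-1}$ has the form $hu$ with $0<u\le1/(1+bh)$. The corresponding eigenvalue on the right is
$$hu-\delta u^2=pu+\delta u(1-u)\le d+(p-d)u .$$
This proves (5). The same eigenvalue is at most $hu\le1/b$. By (5), $1/(p_k-d)_+$ increases by at least $b$ at each step for which it is finite, which gives the last claim.

(b) The gradient of the measurement cost has norm at most $2a\rho$ on the unit ball. Comparing (1) at $\hat{\mathbf x}_k$ and at $\mathbf z$ gives $\boldsymbol\Delta^T\mathbf M\boldsymbol\Delta\le4a\rho\|\boldsymbol\Delta\|$. The left side is at least $\|\boldsymbol\Delta\|^2/h$. Since $\mathbf P\mathbf z=\mathbf 0$, it is also at least $(\mathbf z^T\boldsymbol\Delta)^2/\delta=\|\boldsymbol\Delta\|^4/(4\delta)$. This proves the first part of (6), including $\|\boldsymbol\Delta\|\le4ah\rho$.

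At the point $\sqrt{1-\|\mathbf u\|^2}\,\mathbf z+\mathbf u$, with $\mathbf u\perp\mathbf z$ and $\|\mathbf u\|\le1$, the first term of (1) equals
$$\psi(\mathbf u)=\tfrac12\mathbf u^T\mathbf M\mathbf u+\frac{\big(1-\sqrt{1-\|\mathbf u\|^2}\big)^2}{2\delta}.$$
This function is even and $1/h$-strongly convex. Hence $F_k(\mathbf g)=\arg\min_{\|\mathbf u\|\le1}\{\psi(\mathbf u)-\mathbf g^T\mathbf u\}$ is odd, monotone and $h$-Lipschitz.

If $4ah\rho>1/2$, the remaining claims hold because every term is $O(h\rho)=O(h^2\rho^2)$. Otherwise $\hat{\mathbf x}_k$ corresponds to some $\mathbf u$ with $\|\mathbf u\|\le4ah\rho\le1/2$, and stationarity gives
$$\nabla\psi(\mathbf u)=\mathbf g+O(\rho\|\mathbf u\|).$$
Now $\mathbf u=F_k(\nabla\psi(\mathbf u))$ and $\boldsymbol\Delta=\mathbf u+O(\|\mathbf u\|^2)$, so (6) follows. Also, $\nabla\psi(\mathbf u)=\mathbf M\mathbf u+O(\|\mathbf u\|^3/\delta)$. Multiplying by $\mathbf M^{-1}$ gives (7) when $h\le4\delta$.

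(c) Here $\|\mathbf M\|\le\max\{\|\mathbf P_0^{-1}\|,1/\bar\delta\}$. Suppose $\|\mathbf y_k+\lambda\mathbf x\|\le1$. Comparing (1) at $\hat{\mathbf x}_k$ and at $-\mathbf x$ gives $\lambda b(1+c_k)\le2\|\mathbf M\|+C$. For a large fixed $\lambda$, this forces $\hat{\mathbf x}_k\in\mathcal A_-(\Gamma/4)$. The event considered has positive probability and is independent of $\mathcal F_{k-1}$.

### 2. Proof of Proposition 2

Let $K_0=\lceil2/(bd)\rceil$, so that $K_0<K$ for small $\theta$. Proposition 1(a) gives $p_{i+K_0}\le3d/2\le2d_{i+K_0+1}$. If $p_{k-1}\le2d_k$, then (5) gives
$$p_k\le d_k+\frac{d_k}{1+2bd_k}\le2d_k-bd_k^2\le2d_{k+1},$$
where $d_{k+1}\ge d_k-\theta d_k^2$ was used. Therefore, for all $k>i+K_0$, one has $p_{k-1}\le2d_k$ and
$$D_k:=\|\mathbf P_{k-1}-d_k\boldsymbol\Pi_{k-1}\|/d_k\le1.$$

It is next shown that, for such $k$,
$$D_{k+1}\le(1-bd_k)D_k+C(\theta d_k+d_k^2\rho_k^2).\tag{A2}$$
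This is trivial if $d_k\rho>1$, so assume otherwise. Put
$$\mathbf U=\mathbf U_{k-1},\quad\mathbf X=\mathbf U^T\mathbf P\mathbf U/d_k,\quad\alpha=\delta/d_k,\quad\mathbf A=\mathbf X+\alpha\mathbf I,\quad\boldsymbol\Omega=\mathbf U^T\mathbf W\mathbf U\ge b\mathbf I.$$
Then $d_k\mathbf M=\mathbf U\mathbf A^{-1}\mathbf U^T+\mathbf z\mathbf z^T/\alpha$.

Formula (2) does not depend on the choice of basis. Take $\mathbf U_k$ to be the image of $\mathbf U$ under a plane rotation carrying $\mathbf z$ to $\hat{\mathbf x}_k$ along a shortest arc. Then $\mathbf U_k=\mathbf U+O(\|\boldsymbol\Delta\|)$ and $\mathbf U^T\mathbf U_k=\mathbf I+O(\|\boldsymbol\Delta\|^2)$. Since $\|\boldsymbol\Delta\|\le Cd_k\rho$,
$$d_k\mathbf G=\mathbf A^{-1}+d_k\boldsymbol\Omega+O(d_k^2\rho^2),$$
$$d_k\mathbf U_k^T(\mathbf M\mathbf P\mathbf M+\mathbf W)\mathbf U_k=\mathbf A^{-1}\mathbf X\mathbf A^{-1}+d_k\boldsymbol\Omega+O(d_k^2\rho^2).$$
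As $d_k\mathbf G\ge\mathbf I/3$, its inverse is $\mathbf A-d_k\mathbf A\boldsymbol\Omega\mathbf A+O(d_k^2\rho^2)$. Substituting into (2) and using $\mathbf A-\mathbf X=\alpha\mathbf I$ gives
$$\mathbf U_k^T\mathbf P_k\mathbf U_k/d_k=\mathbf X+d_k(\alpha^2\boldsymbol\Omega-\mathbf X\boldsymbol\Omega\mathbf X)+O(d_k^2\rho^2)=\Phi(\mathbf X)+O(\theta d_k+d_k^2\rho^2),$$
where $\Phi(\mathbf X)=(\mathbf X^{-1}+d_k\boldsymbol\Omega)^{-1}+d_k\boldsymbol\Omega$.

The map $\Phi$, extended by continuity to singular matrices, preserves order. For $0\le\lambda\le2$,
$$\Phi(\lambda\mathbf I)=\lambda\mathbf I+d_k(1-\lambda^2)\boldsymbol\Omega+O(d_k^2).$$
Taking $\lambda=1\pm D_k$ gives $\|\Phi(\mathbf X)-\mathbf I\|\le(1-bd_k)D_k+Cd_k^2$. Since $d_k/d_{k+1}=1+O(\theta d_k)$, (A2) follows.

For $k>i+K$, iterating (A2) gives
$$D_k\le\exp\Big(-b\sum_{m=i+K_0+1}^{i+K}d_m\Big)+C\theta+Cd\sum_{m=i+K_0+1}^{k-1}\lambda_m\rho_m^2,$$
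where $\lambda_m=bd_m\prod_{m<l<k}(1-bd_l)$. These weights satisfy $\sum\lambda_m\le1$ and $\lambda_m\le bd$. The sum in the exponential is at least
$$\theta^{-1}\log(1+\theta dK)-dK_0\ge\theta^{-1}\log(1+\sqrt\theta)-C,$$
so the first term is at most $\theta$.

Choose $\gamma>0$ with $Ee^{\gamma\rho^2}\le2$. Jensen's inequality gives $Ee^{u\gamma\rho^2}\le2^u$ for $0\le u\le1$. Taking $u=\lambda_m/(bd)$ and using independence,
$$\Pr\Big(d\sum\lambda_m\rho_m^2>\theta\ \Big|\ \mathcal F_i\Big)\le\exp\frac{\log2-\gamma\theta/d}{bd}\le e^{-K},$$
because $\theta\ge\sqrt d$. Outside this event, $D_k\le C\theta\le\sqrt\theta$.

### 3. Proof of Proposition 3

At a good step, (7) gives
$$\boldsymbol\Delta=2d_k\mathbf g+O(\sqrt\theta\,d_k\rho^2),\qquad E[\boldsymbol\Delta\mid\mathcal F_{k-1}]=2d_k\bar{\mathbf g}+O(\sqrt\theta\,d_k\|\bar{\mathbf g}\|+d_k^2).\tag{A3}$$
The squared error changes by $2(\mathbf z-\mathbf x)^T\boldsymbol\Delta+\|\boldsymbol\Delta\|^2$. By (A1), $(\mathbf z-\mathbf x)^T\bar{\mathbf g}=-s^2\mu$. Also $\|\bar{\mathbf g}\|\le a\|\mathbf z-\mathbf x\|$, and
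$$E[\|\mathbf g\|^2\mid\mathcal F_{k-1}]=\|\bar{\mathbf g}\|^2+\operatorname{trace}[\boldsymbol\Pi\mathbf W]=(n-1)a+O(\|\mathbf z-\mathbf x\|^2).$$
Finally, $d_k^2\|\mathbf z-\mathbf x\|\le\theta d_k(\|\mathbf z-\mathbf x\|^2+d_k)$. The conditional mean change is therefore
$$-4d_ks^2\mu+4(n-1)ad_k^2+O\big(\sqrt\theta\,d_k(\|\mathbf z-\mathbf x\|^2+d_k)\big).$$
At a step that is not good, both this expression and the conditional mean change are $O(d_k)$, by (6) and $p\le2d_k$. Taking expectations and applying Proposition 2 gives (8).

### 4. Proof of Proposition 4

An exponential moment formula is needed first. Let $\boldsymbol\xi$ be $\mathcal F_{k-1}$-measurable, with $\|\boldsymbol\xi\|\le C$ and $\boldsymbol\Pi\boldsymbol\xi=\zeta\mathbf e$. Let $Y=\boldsymbol\xi^T\boldsymbol\Delta+O(\|\boldsymbol\Delta\|^2)$. At a good step, (6) and (A3) show that $Y/d_k$ and $2\boldsymbol\xi^T\mathbf g$ are both $O(\rho)$, and that they differ by $O(\sqrt\theta\rho^2)$. Their exponentials thus differ by at most $C\sqrt\theta\rho^2e^{C\rho}$. The Gaussian moment formula and (A1) give
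$$E[e^{Y/d_k}\mid\mathcal F_{k-1}]=\exp\{2\zeta(s\mu+\zeta\nu)\}+O(\sqrt\theta).\tag{A4}$$

Assume $\varepsilon<t<\Gamma_\sigma$, since (9) is otherwise trivial. Choose $0<\alpha<\min\{1,\Gamma\}/2$ with $(\Gamma_++3)\alpha\le\varepsilon$. Set
$$Z_m=\exp\{(1-\alpha)V_\sigma(c_m)/d_m\}.$$
Let $\tau$ be the first $m\in[l,k)$ such that $V_\sigma(c_m)>\Gamma_\sigma-\alpha$ or step $m+1$ is not good. Put $\tau=k$ if there is no such $m$.

Before $\tau$, one has $V_\sigma'=-\mu/\nu$. Apply (A4) to the increment of $(1-\alpha)V_\sigma$, for which $\zeta=-(1-\alpha)s\mu/\nu$. The exponent in (A4) is
$$-2\alpha(1-\alpha)s^2\mu^2/\nu .$$
It is nonpositive, and is bounded away from zero where $\alpha\le V_\sigma\le\Gamma_\sigma-\alpha$. The change of level contributes a factor of at most $e^{\Gamma_+\theta}$. Hence, for some $\gamma\in(0,1)$ independent of small $\theta$,
$$E[Z_m\mid\mathcal F_{m-1}]\le(1-\gamma)Z_{m-1}+2e^{\alpha/d_m}\quad\text{on }\{\tau\ge m\},\quad m>l.$$
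Since $d_m$ is nonincreasing, induction gives
$$E[Z_m1_{\{\tau\ge m\}}\mid\mathcal F_l]\le(1-\gamma)^{m-l}Z_l+(2/\gamma)e^{\alpha/d_m}.\tag{A5}$$

On the event in (9), there are two possibilities. The first is that $\tau=m<k$ and $V_\sigma(c_m)>\Gamma_\sigma-\alpha$. Applying Markov's inequality to (A5) and summing over $m$ bounds its probability by
$$(2/\gamma)(Z_l+k-l)e^{-(\Gamma_\sigma-\varepsilon+\alpha)/d}.$$
The second is that $\tau=k$ and $V_\sigma(c_k)>t$. Since $(1-\gamma)^Ke^{\Gamma_+/d}\le1$, its probability is at most $(3/\gamma)e^{-(t-\varepsilon+\alpha)/d}$. For small $\theta$, $3/\gamma\le e^{\alpha/d}$, and (9) follows.

### 5. Proof of Proposition 5

Choose $0<\alpha\le\min\{1,\varepsilon\}/4$ so that $\sigma c\ge-1+\alpha$ outside $\mathcal A_{-\sigma}(\varepsilon)$. Define
$$f(c)=V_\sigma(c)-\sigma\alpha c+\alpha^2\sqrt{1-c^2}.$$
Its oscillation is at most $\Gamma_\sigma+3\alpha$. Since $\sqrt{1-c_k^2}\ge\mathbf w^T\hat{\mathbf x}_k=s+\mathbf w^T\boldsymbol\Delta$,
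$$f(c_k)-f(c)\ge\boldsymbol\xi^T\boldsymbol\Delta-C\|\boldsymbol\Delta\|^2,\qquad\boldsymbol\xi=(V_\sigma'(c)-\sigma\alpha)\mathbf x+\alpha^2\mathbf w .$$
By (A1), $\boldsymbol\Pi\boldsymbol\xi=-\sigma\zeta'\mathbf e$, where
$$\zeta'=s(\sigma\mu)_+/\nu+\alpha s+\alpha^2\sigma c .$$

Outside $\mathcal A_{-\sigma}(\varepsilon)$, one has $\alpha s+\alpha^2\sigma c\ge\alpha^2$. If $\sigma c\ge0$, this follows from $s+|c|\ge1$. Otherwise it follows from $s\ge\sqrt\alpha\ge2\alpha$. The exponent in (A4) is therefore
$$2\nu\zeta'(\zeta'-\sigma s\mu/\nu)\ge2b\alpha^4 .$$
So a good step starting outside this cap multiplies $e^{f/d}$, in conditional mean, by at least $1+b\alpha^4$.

Let $l=i+K$. Let $\tau$ be the first $m\in[l,l+K)$ at which the estimate is in the cap or step $m+1$ is not good. Put $\tau=l+K$ if there is no such $m$. The process $e^{f(c_m)/d}(1+b\alpha^4)^{-(m-l)}$, stopped at $\tau$, is a submartingale. Hence
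$$1\le e^{(\Gamma_\sigma+3\alpha)/d}\big[\Pr(\tau<l+K\mid\mathcal F_i)+(1+b\alpha^4)^{-K}\big].$$
By Proposition 2, the probability of a visit is at least
$$e^{-(\Gamma_\sigma+3\alpha)/d}-(1+b\alpha^4)^{-K}-Ke^{-K}.$$
Since $Kd\to\infty$, this exceeds $e^{-(\Gamma_\sigma+\varepsilon)/d}$ for small $\theta$.

### 6. Proof of Proposition 6

Take $\varepsilon=\beta/8$.

(a) Divide the first $L$ steps into blocks of length $2K$, each of which is a run. By Proposition 5, the probability of no visit to $\mathcal A_+(\varepsilon)$ during $[i+K,i+L]$ is at most
$$\exp\{-\lfloor L/(2K)\rfloor e^{-(\Gamma+\varepsilon)/d}\}\le e^{-K}.$$
Condition on the time of the first such visit and apply Proposition 4. Allowing for steps that are not good by Proposition 2,
$$\Pr(\hat{\mathbf x}_k\notin\mathcal A_+(t))\le(1+4L)e^{-K}+5Le^{-(\Gamma+\Lambda-\varepsilon)/d}+e^{-(t-\varepsilon)/d}.$$
Since $t\le\Lambda$, this is at most $e^{-(t-2\beta)/d}$ for small $\theta$.

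(b) Replace the run by its last $L=\lceil e^{(\Gamma-\beta)/d}\rceil$ steps. Its first half contains $m=\lfloor L/(4K)\rfloor$ blocks of length $2K$. Put $q=e^{-(\Gamma+\Lambda+\varepsilon)/d}$, and note that $mq\le1$. By Proposition 5, a visit to $\mathcal A_-(\varepsilon)$ occurs during $[i+K,i+L/2]$ with probability at least $1-(1-q)^m\ge mq/2$.

From the first such visit to the end of the run, the right side of (9) with $t=\Gamma/4$ is at most $1/2$. The required probability is thus at least
$$mq/4-Le^{-K}\ge e^{-(\Lambda+2\beta)/d}.$$

### 7. Proof of Proposition 7

All probabilities are conditional on $\mathcal F_i$, and only steps after $i$ are counted. Let $K_j=\lceil j^{5/2}\rceil$. If phase $j$ has more than $2K_j$ steps, its steps after the first $K_j$ form a *settled stretch*. All other steps are called *transient*. This division is deterministic.

Consider first the settled stretch of phase $j$, and take $\varepsilon=\beta/8$. By Propositions 2 and 4, the probability that the estimate begins this stretch in $\mathcal A_-(\Gamma/2)$ and ends it outside $\mathcal A_-(\Gamma/4)$ is at most
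$$\big(e^{\Gamma j^2/2}+e^{(\Gamma-\beta)j^2}\big)e^{-(\Gamma-\varepsilon)j^2}+e^{-(\Gamma/4-\varepsilon)j^2}+e^{\Gamma j^2-K_j}.$$
The sum over $j\ge j_0$ is at most $1/4$ when $j_0$ is large.

For the transient steps, put $Y_k=V_-(c_k)-V_-(c_{k-1})$. Equations (6) and (A1) give
$$Y_k=-\frac{1_{\{\mu<0\}}}{\nu}\,\bar{\mathbf g}^TF_k(\mathbf g)+O(h^2\rho^2).$$
Monotonicity gives $\bar{\mathbf g}^TF_k(\mathbf g)\ge\bar{\mathbf g}^TF_k(\mathbf g-\bar{\mathbf g})$. The right side has conditional mean zero, because $F_k$ is odd and $\mathbf g-\bar{\mathbf g}$ is symmetric. Hence, however small $\delta_k$ is,
$$E[Y_k\mid\mathcal F_{k-1}]\le Ch_k^2,\qquad E[Y_k^2\mid\mathcal F_{k-1}]\le Ch_k^2.\tag{A6}$$

To sum these bounds, let $\chi_k=(p_{k-1}-\delta_k)_+\le1/b$ and $\bar p_k=\delta_k+\chi_k$, with $\delta_{N+1}=\delta_N$. Since the schedule is nonincreasing, (5) gives
$$\bar p_{k+1}\le\delta_k+\frac{\chi_k}{1+b\chi_k}\le\bar p_k-\frac b2\chi_k^2 .$$
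For an integer $k_0$ with $1\le k_0\le N-i$, Proposition 1(a) gives $\bar p_{i+k_0+1}\le j_0^{-2}+1/(bk_0)$. Since $h_k\le2\delta_k+\chi_k$, it follows for every $k_0\ge1$ and on every sample path that
$$\sum_{\substack{k>i+k_0\\k\text{ transient}}}h_k^2\le C\Big(\sum_{j\ge j_0}K_jj^{-4}+j_0^{-2}+k_0^{-1}\Big)\le C\big(j_0^{-1/2}+k_0^{-1}\big).\tag{A7}$$

Split each $Y_k$ counted in (A7) into its conditional mean and a martingale difference. By (A6), the positive parts of the means and the total martingale variance are both bounded by a constant times the right side of (A7). For the first $k_0$ steps, (6) gives $\sum E|Y_k|\le Ck_0j_0^{-2/3}$.

Choose $k_0$ large and then $j_0$ large. Doob's and Markov's inequalities show that, with probability at least $3/4$, $V_-$ increases by at most $\Gamma/4$ over every interval of consecutive transient steps.

Thus, with probability at least $1/2$, transient intervals starting in $\mathcal A_-(\Gamma/4)$ end in $\mathcal A_-(\Gamma/2)$, and the following settled stretches return the estimate to $\mathcal A_-(\Gamma/4)$. On this event $\hat{\mathbf x}_N\in\mathcal A_-(\Gamma/2)$, so $c_N<0$.

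### 8. Proof of Theorem 1

(i) All steps lie in a single phase $j$, with $(j+1)^2>\log N/(\Gamma-\varepsilon)$. For large $N$, this implies $N\le e^{(\Gamma-\varepsilon/2)j^2}$. By Proposition 1(c), $\hat{\mathbf x}_1\in\mathcal A_-(\Gamma/4)$ with probability at least $q$, uniformly in $\delta$. Proposition 7, with $i=1$ and $\beta=\varepsilon/2$, gives
$$J_N\ge2\Pr(c_N<0)\ge q.$$
The trace bound follows from Proposition 1(a), since $\mathbf P_N$ has rank at most $n-1$.

(ii) The steps form a run with level $\delta$ and tolerance $\sqrt\delta$. On the whole sphere, $(1-c^2)\mu(c)\le a\|\mathbf z-\mathbf x\|^2$. Thus (8) gives, uniformly for $k>K$,
$$J_k\ge\big(1-(4a+o(1))\delta\big)J_{k-1}+\big(4(n-1)a-o(1)\big)\delta^2 .$$
Since $K\delta\to\infty$, iteration yields
$$J_N\ge(1-o(1))(n-1)\delta\qquad\text{whenever }\delta\to0\text{ and }N\ge2K.\tag{A8}$$

For the upper bound, fix $\alpha\in(0,1)$. Choose $t\in(0,\Lambda]$ so that $(1-c^2)\mu(c)\ge(1-\alpha)a\|\mathbf z-\mathbf x\|^2$ on $\mathcal A_+(t)$. Take $0<\beta<\min\{\varepsilon,t/4\}$ and $L=\lceil e^{(\Gamma+\beta)/\delta}\rceil$. Then $N\ge e^{(\Gamma+\varepsilon)/\delta}\ge3L$ for small $\delta$.

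Proposition 6(a), applied to the last $3L$ steps, gives $\Pr(\hat{\mathbf x}_k\notin\mathcal A_+(t))\le e^{-t/(2\delta)}=o(\delta)$ for $N-L\le k\le N$. Over the last $L$ steps, (8) therefore gives
$$J_k\le\big(1-(4a(1-\alpha)-o(1))\delta\big)J_{k-1}+\big(4(n-1)a+o(1)\big)\delta^2 .$$
Iterating from $J_{N-L}\le4$ gives $J_N\le(1+o(1))(n-1)\delta/(1-\alpha)$. Since $\alpha$ is arbitrary, (ii) follows.

(iii) Part (ii), with $\varepsilon$ arbitrarily small, gives the upper bound in (10). Conversely, consider any choice $\delta(N)$ for which $J_N\to0$. Proposition 1(c) at step $N$ forces $\delta\to0$. Part (i) then forces $\liminf\delta\log N\ge\Gamma$. In particular $N\ge2K$ for large $N$, so (A8) applies. This proves the lower bound in (10). If the choice attains (10), then (A8) also gives $\limsup\delta\log N\le\Gamma$.

### 9. Proof of Theorem 2

Fix $0<\beta<\min\{\Gamma,\Lambda/2\}$.

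For the lower bound, take $j_0$ large enough for Propositions 6(b) and 7. Given a schedule, call phase $j\ge j_0$ *long* if it has more than $e^{(\Gamma-\beta)j^2}$ steps. If a long phase exists, let $i$ be the last step of the last long phase $j$. Then $j^2\le\log N/(\Gamma-\beta)$, and Proposition 6(b) gives
$$\Pr(\hat{\mathbf x}_i\in\mathcal A_-(\Gamma/4))\ge N^{-(\Lambda+2\beta)/(\Gamma-\beta)}.$$
If no phase is long, let $i$ be the last step with $\delta_i>j_0^{-2}$, or $i=1$ if there is no such step. Proposition 1(c) bounds the same probability below by a constant $q>0$.

In both cases Proposition 7 applies after step $i$. Hence, uniformly over schedules,
$$J_N\ge\min\{q,\ N^{-(\Lambda+2\beta)/(\Gamma-\beta)}\}.$$

For the upper bound, set $d=(\Gamma+\beta)/\log(N/4)$ and $L=\lceil N/4\rceil$. For a small fixed $\theta$, use the schedule
$$1/\delta_k=1/d+\theta(k-2L)_+ .$$
For large $N$, this is a run with $d_k=\delta_k$. By Proposition 6(a),
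$$\Pr(\hat{\mathbf x}_k\notin\mathcal A_+(\Lambda))\le q_N:=(N/4)^{-(\Lambda-2\beta)/(\Gamma+\beta)},\qquad2L\le k\le N.$$
Since $\Lambda<\Gamma_+$, there is a $\gamma>0$ with $(1-c^2)\mu(c)\ge\frac\gamma2\|\mathbf z-\mathbf x\|^2$ on $\mathcal A_+(\Lambda)$. For small $\theta$ and $k>2L$, (8) gives
$$J_k\le(1-\gamma\delta_k)J_{k-1}+C\delta_k(\delta_k+q_N).$$
If $4\theta\le\gamma$, then $(1-\gamma\delta_k)\delta_{k-1}\le\delta_k-\gamma\delta_k^2/2$. Once $d\le2\gamma/C$, induction from $J_{2L}\le4$ gives
$$J_k\le4\delta_k/d+Cq_N/\gamma .$$
As $\delta_N\le3/(\theta N)$ for large $N$, it follows that $J_N\le N^{-1+o(1)}+Cq_N/\gamma$. Letting $\beta\to0$ proves both bounds.

Finally, $\eta<1$ is equivalent to $r\log r+\pi/2-4\arctan r>0$. The left side exceeds $0.15$ at $r=\sqrt{10}$. Its derivative $\log r+1-4/(1+r^2)$ is positive for $r\ge\sqrt{10}$, which covers $\kappa\ge11$.

### 10. Proof of Theorem 3

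Write $\mathbf z(\phi)=[\sin\phi\ \ {-\cos\phi}]^T$, so that $\mathbf z(0)=-\mathbf x$. With $\alpha_k=(-1)^k5^\circ$, one has $\mathbf H_k\mathbf z(\phi)=\sin(\phi-\alpha_k)$. Assume inductively that $\hat{\mathbf x}_{k-1}=\mathbf z(\phi)$ with $|\phi|\le25^\circ$.

Since $|y_k|\le\sin5^\circ+1/4<\sin20^\circ$, the angle $\phi^*=\alpha_k+\arcsin y_k$ satisfies $|\phi^*|\le25^\circ$. The measurement term of (1) vanishes at $\mathbf z(\phi^*)$.

At $\mathbf z(\phi+\omega)$, with $|\omega|\le180^\circ$, the first term of (1) is
$$\frac{1-\cos\omega}{p_0+\delta_1}\quad(k=1),\qquad\qquad\frac{1-\cos^2\omega}{2h_k}+\frac{(1-\cos\omega)^2}{2\delta_k}\quad(k\ge2).$$
Because $h_k\ge\delta_k$, both expressions are strictly decreasing in $\cos\omega$. They are therefore strictly increasing in $|\omega|$. Comparison with $\phi^*$ shows that any minimizer has $|\omega|\le|\phi^*-\phi|\le50^\circ$.

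In this range $|\phi+\omega-\alpha_k|\le80^\circ$, so the predicted measurement is increasing in $\omega$. A move away from $\phi^*$ would increase both terms of (1). Hence $\phi+\omega$ lies between $\phi$ and $\phi^*$, and $|\phi+\omega|\le25^\circ$. This completes the induction.

## REFERENCES

[1] de Ruiter, A.H.J., "Quadratically Constrained Least Squares with Aerospace Applications," *Journal of Guidance, Control, and Dynamics*, Vol. 39, No. 3, 2016.

[2] Zanetti, R., Majji, M., Bishop, R., Mortari, D., "Norm-Constrained Kalman Filtering," *Journal of Guidance, Control, and Dynamics*, Vol. 32, No. 5, 2009, pp. 1458–1465.

[3] Yang, C., Blasch, E., "Kalman Filtering with Nonlinear State Constraints," *IEEE Transactions on Aerospace and Electronic Systems*, Vol. 45, No. 1, 2009, pp. 70–84.

[4] Julier, S.J., LaViola, J.J., "On Kalman Filtering with Nonlinear Equality Constraints," *IEEE Transactions on Signal Processing*, Vol. 55, No. 6, 2007, pp. 2774–2784.

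[5] Ljung, L., "Asymptotic Behavior of the Extended Kalman Filter as a Parameter Estimator for Linear Systems," *IEEE Transactions on Automatic Control*, Vol. 24, No. 1, 1979, pp. 36–50.

[6] Freidlin, M.I., Wentzell, A.D., *Random Perturbations of Dynamical Systems*, 3rd Edition, Springer, 2012.

[7] Kushner, H.J., "Asymptotic Global Behavior for Stochastic Approximation and Diffusions with Slowly Decreasing Noise Effects: Global Minimization via Monte Carlo," *SIAM Journal on Applied Mathematics*, Vol. 47, No. 1, 1987, pp. 169–185.

[8] Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P., "The Global Convergence Time of Stochastic Gradient Descent in Non-Convex Landscapes: Sharp Estimates via Large Deviations," arXiv:2503.16398, 2025.

[9] Hajek, B., "Cooling Schedules for Optimal Annealing," *Mathematics of Operations Research*, Vol. 13, No. 2, 1988, pp. 311–329.

[10] Catoni, O., "Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules," *Annals of Probability*, Vol. 20, No. 3, 1992, pp. 1109–1146.

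[11] Trouvé, A., "Rough Large Deviation Estimates for the Optimal Convergence Speed Exponent of Generalized Simulated Annealing Algorithms," *Annales de l'Institut Henri Poincaré B*, Vol. 32, No. 3, 1996, pp. 299–348.

[12] Ozgul, G., Herman, D., Kim, J.L., Sureshbabu, S.H., Chakrabarti, S., "Learning Rate Decay Can Exponentially Accelerate SGD for Global Optimization of Nonconvex Functions," arXiv:2611.12769, 2026.

[13] Hajek, B., "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications," *Advances in Applied Probability*, Vol. 14, No. 3, 1982, pp. 502–525.
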